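# Limits of the Variational Equilibrium as a Refinement: A Classification of Shared Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a Nash game with a shared constraint, a generalized Nash equilibrium (GNE) may exist when no variational equilibrium (VE) does. Kulkarni and Shanbhag obtain a VE from a bounded open set that contains a GNE, has none on its boundary, and carries a nonzero Brouwer degree. We ask (a) on which feasible sets their hypotheses can be removed and (b) whether a pseudo-monotone game with a nonempty bounded set of GNEs has nonzero degree. Feasible sets are closed and convex with nonempty interior, and costs are $C^2$ and convex in the player's own strategy. For (a), a GNE guarantees a VE in every game exactly when the feasible set is bounded or a Cartesian product. The open set alone guarantees a VE in every pseudo-monotone game exactly when the players' feasible replies are constant along recession directions. A GNE guarantees a VE in every strictly monotone game exactly when no reply is lost along these directions. For (b), the answer is negative even for two players with a common linear cost and five linear constraints. It is positive when replies are constant along recession directions. On three classes of feasible sets, this condition is also necessary for all such games to have a VE.**

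## I. INTRODUCTION

The subject of this paper is the relation between two solution concepts for games in which one constraint couples the strategies of all players, a model due to Rosen [3]. Player $i\in\{1,\dots,N\}$ has a strategy $x_i$ in a set $U_i\subseteq\mathbb R^{m_i}$ and a cost $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum m_i$. The tuple $x=(x_i,x^{-i})$ must also lie in a set $\mathbb C\subseteq\mathbb R^m$. The feasible set of the game and the sets of feasible replies are

$$X:=\mathbb C\cap\prod_iU_i,\qquad S_i(x):=\{y_i\in U_i\mid (y_i,x^{-i})\in\mathbb C\},\qquad S(x):=\prod_iS_i(x).$$

Let $F=(F_1,\dots,F_N)$ with $F_i=\nabla_i\varphi_i$.

*Definition 1.1:* A point $x\in X$ is a *generalized Nash equilibrium* (GNE) if $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $S_i(x)$ for every $i$. It is a *variational equilibrium* (VE) if it solves

$$F(x)^T(y-x)\ge0\qquad\forall y\in X.\tag{VI$(X,F)$}$$

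Every VE is a GNE [4], and a VE is often computed in place of a GNE. This presumes that the VE is a *refinement*, in the sense that a game with a GNE also has a VE. Kulkarni and Shanbhag [1, Theorem 10] prove that a VE exists under the hypothesis

**(H)** some bounded open set $\Omega$ contains a GNE and has none on its boundary,

provided the natural map of the game has a well defined, nonzero degree on $\Omega$. Hypothesis (H) holds whenever the set of GNEs is nonempty and bounded, or has an isolated point. We take up two questions about how far their result can be improved.

**(a)** On which sets $X$ does (H) alone, or the mere existence of a GNE, give a VE?

**(b)** A pseudo-monotone variational inequality with a nonempty bounded solution set has nonzero degree [5]. An analogue for quasi-variational inequalities is requested at the end of [1, Section II]. Does the same statement hold for the GNE?

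The answers involve three conditions on $X$ and its recession cone $X_\infty$.

- **(R1)** $X$ is bounded, or is a product $X_1\times\dots\times X_N$ with $X_i\subseteq\mathbb R^{m_i}$.
- **(R2)** $S(x+d)=S(x)$ for all $x\in X$ and $d\in X_\infty$.
- **(R3)** $S(x+d)\supseteq S(x)$ for all $x\in X$ and $d\in X_\infty$.

Each condition implies the next, and no two are equivalent. With scalar strategies, $\{x\in\mathbb R^3_+\mid x_1+x_2\le1\}$ satisfies (R2) but not (R1). The set $\{x\in\mathbb R^2_+\mid x_1+x_2\ge1\}$ satisfies only (R3), and the half-plane $x_1+x_2\le1$ satisfies none.

Section III settles **(a)** as follows.

| A VE exists in every | if and only if | Theorem |
|---|---|---|
| strictly monotone game with a GNE | (R3) | 6 |
| pseudo-monotone game satisfying (H) | (R2) | 7 |
| game satisfying (H) | (R1) | 8 |
| game with a GNE | (R1) | 8 |

When (R3) fails, we obtain a counterexample that survives every uniformly small perturbation of $F$. Section IV answers **(b)** in the negative by a linear example, and shows that (R2) restores the statement. It then proves that, on three classes of sets, (R2) is necessary for all the games in **(b)** to have a VE.

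The closest earlier work is [1] and its sequel [2]. The sequel gives examples with a GNE and no VE, together with sufficient conditions for refinement that are necessary for certain games. The idea of comparing the recession directions of the replies with those of the shared constraint comes from [2]. Other existence results on unbounded sets rest on coercivity [6], [7]. To our knowledge, the sets $X$ on which refinement holds have not been determined before. Our sufficiency proofs build on a criterion of Crouzeix [8]. Most of the work lies in necessity, which requires a counterexample on *every* set that violates the condition.

### A. Background for the analysis

The following is in force throughout.

*Assumption 1:*
1) Each $\varphi_i$ is $C^2$ and convex in $x_i$.
2) The sets $U_i$ and $\mathbb C$ are closed and convex, and $X$ has nonempty interior.

For $z\in\mathbb R^m$, let $z^{[i]}$ be $z$ with all blocks but the $i$th set to zero, and let $E_i$ be the subspace of such vectors. A *move* at $x\in X$ is a vector $u\in\bigcup_iE_i$ such that $x+tu\in X$ for some $t>0$. By convexity,

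$$x\in X\text{ is a GNE}\iff F(x)^Tu\ge0\ \text{ for every move }u\text{ at }x.\tag{1}$$

In particular, a GNE in $\operatorname{int}(X)$ has $F(x)=0$ and is a VE.

*1) Variational inequalities:* A game is *pseudo-monotone* if $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$ for all $x,y\in X$. It is *monotone*, *strictly monotone* or *strongly monotone* if $F$ is so on $X$. Each of these implies pseudo-monotonicity.

In a *common-cost game*, every $\varphi_i$ equals the same convex function $f$. Such a game is monotone, and its VEs are the minimizers of $f$ on $X$.

Let $T$ be nonempty, closed and convex, and let $G$ be continuous. Then VI$(T,G)$ has a solution if $T$ is bounded or $G$ is strongly monotone [5]. We also need the following known fact.

*Lemma 1 ([8]):* If the set of VEs of a pseudo-monotone game is empty or unbounded, there is a nonzero $d\in X_\infty$ with $F(y)^Td\le0$ for all $y\in X$.

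*Proof:* If there is no VE, let $x^k$ solve the VI on $X\cap\{\|x\|\le k\}$, for large $k$. Then $\|x^k\|=k$, since otherwise $x^k$ would be a VE. If the set of VEs is unbounded, let $x^k$ be VEs with $\|x^k\|\to\infty$. In both cases pseudo-monotonicity gives $F(y)^T(y-x^k)\ge0$ for each $y\in X$ and large $k$. Any limit point $d$ of $x^k/\|x^k\|$ is as required. ■

*2) Brouwer degree:* Let $\Pi$ denote Euclidean projection. The GNEs are the zeros of the natural map

$$\mathbf F_S^{\rm nat}(x):=x-\Pi_{S(x)}(x-F(x)).$$

The VEs are the zeros of $\mathbf F_X^{\rm nat}(x):=x-\Pi_X(x-F(x))$. Call a bounded open set $\Omega$ *admissible* if $\partial\Omega$ contains no GNE and $S$ is nonempty-valued and continuous on $\overline\Omega$. The continuity of $S$ makes $\mathbf F_S^{\rm nat}$ continuous. For admissible $\Omega$, the homotopy in [1, Theorem 9] gives

$$\deg(\mathbf F_S^{\rm nat},\Omega,0)=\deg(\mathbf F_X^{\rm nat},\Omega,0).\tag{2}$$

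Hypothesis (H) does not require $\Omega$ to be admissible. The next statement is established in the proof of [1, Theorem 11].

*Lemma 2:* Let $G:\mathbb R^m\to\mathbb R^m$ be continuous, let $\Omega$ be bounded and open, and let $\bar x\in X\cap\Omega$. Suppose that VI$(X,G)$ has no solution on $\partial\Omega$ and that $G(x)^T(x-\bar x)\ge0$ on $X\cap\partial\Omega$. Then the natural map of VI$(X,G)$ has degree $1$ on $\Omega$, so a solution exists in $\Omega$.

## II. THE GEOMETRY OF THE FEASIBLE SET

### A. Shared normals

Call $x\in\partial X$ *regular* if $X$ has exactly one outward unit normal $n$ at $x$. The set $X$ is the intersection of its supporting half-spaces at regular points [9, Theorem 18.8]. Hence $d\in X_\infty$ if and only if $n^Td\le0$ for all these normals. At a regular point,

$$n^Tv<0\implies x+tv\in\operatorname{int}(X)\ \text{ for all small }t>0.\tag{3}$$

Otherwise we could separate the ray $x+\mathbb R_+v$ from $\operatorname{int}(X)$ and obtain a second normal at $x$.

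A *shared normal* is the normal at a regular point that has at least two nonzero blocks. For a polyhedron, these are the normals of the facets that involve more than one player.

*Lemma 3:*
1) If there is no shared normal, $X$ is a product.
2) (R3) holds if and only if $d^{[i]}\in X_\infty$ for all $d\in X_\infty$ and all $i$. This is equivalent to $n^Td^{[i]}\le0$ for all such $d,i$ and all shared normals $n$.
3) (R2) holds if and only if $n^Td^{[i]}=0$ for all $d\in X_\infty$, all $i$ and all shared normals $n$.

*Proof:* 1) Each of the half-spaces above then restricts a single player.

2) If (R3) holds, then $x_i\in S_i(x+td)$ for all $x\in X$, $d\in X_\infty$ and $t\ge0$. Thus $d-d^{[i]}\in X_\infty$. Deleting blocks one at a time gives $d^{[j]}\in X_\infty$ for every $j$.

Conversely, suppose every $d^{[j]}$ lies in $X_\infty$, and let $y_i\in S_i(x)$. Then $(y_i,x^{-i})+\sum_{j\ne i}d^{[j]}\in X$, so $y_i\in S_i(x+d)$.

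For the last equivalence, note that if $n$ has only one nonzero block, then $n^Td^{[i]}$ equals $n^Td$ or $0$, and so is nonpositive.

3) Suppose the equalities hold. For $x\in X$, the set $S_i(x)$ is cut out by the half-spaces that restrict only player $i$ and by those with shared normals. The former do not involve $x^{-i}$. The latter involve it through $\sum_{j\ne i}n_j^Tx_j$, which is unchanged when $d$ is added. This gives (R2).

Conversely, (R2) implies $n^Td^{[k]}\le0$ by part 2. Suppose this is strict for a shared normal $n$ at $x$. By (3), $z=x+td^{[k]}$ is interior for small $t>0$. Choose $i\ne k$ with $n_i\ne0$. For small $s>0$, the point $x_i+sn_i$ lies in $S_i(z)$ but not in $S_i(x)$. Since $d^{[k]}\in X_\infty$, this contradicts (R2). ■

### B. A family of common-cost games

Whenever we work with a shared normal $n$, we translate its regular point to the origin, so that $n^Tx\le0$ on $X$. Having chosen a player $i$ with $n_i\ne0$, we write

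$$q:=-n^{[i]}.$$

Every move $u$ at the origin has $q^Tu\ge0$. So *the origin is a GNE of every game with $F(0)=q$.* On the other hand, $-q$ is not a multiple of the only normal at the origin, so

$$q^Ty<0\quad\text{for some }y\in X.\tag{4}$$

We control the other GNEs with a smoothed form of the function in Duffin's classical example of a duality gap. Fix an even convex $C^\infty$ function $\theta$ on $\mathbb R$ that is constant near $0$ and equals $|t|$ for $|t|\ge\frac12$. A mollification of $\max(|t|,\frac14)$ will do. For a unit vector $v$, put

$$h_v(x):=\theta(\|x+v\|)-v^T(x+v).$$

*Lemma 4:* The function $h_v$ is $C^\infty$, convex and nonnegative. It satisfies $\|\nabla h_v\|\le2$, $\nabla h_v(0)=0$ and $\nabla^2h_v(0)=I-vv^T$. Moreover, $v^T\nabla h_v(x)<0$ unless both $x\in\mathbb Rv$ and $\nabla h_v(x)=0$.

*Proof:* For $t\ge0$, convexity gives $\theta(t)\ge t$ and $0\le\theta'(t)\le1$. The first sentence follows. Near the origin $\theta(\|x+v\|)=\|x+v\|$, which yields the derivatives there. Finally, $\nabla h_v(x)=z-v$, where $z$ is a multiple of $x+v$ with $\|z\|\le1$. So $\|\nabla h_v\|\le2$, and $v^T(z-v)<0$ unless $z=v$. ■

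*Lemma 5:* Let $n,i,q$ be as above, let $v\in E_k$ be a unit vector with $k\ne i$, and let $\epsilon>0$. Consider the game with common cost $f_0(x)=q^Tx+\epsilon h_v(x)$, which has the origin as a GNE.
1) If $v\in X_\infty$, this game has no VE. If also $n^Tv<0$, the origin is its only GNE.
2) If $n^Tv<0$, there are $r,\delta_0>0$ such that no game with $\sup_X\|F-\nabla f_0\|\le\delta_0$ has a GNE of norm $r$.

*Proof:* Since $q^Tv=0$, Lemma 4 shows that

$$v^T\nabla f_0(x)<0\quad\text{unless}\quad x\in\mathbb Rv\ \text{ and }\ \nabla f_0(x)=q.\tag{5}$$

1) The vector $v$ is a move at every point of $X$. So each GNE has the form $x=tv$, with $\nabla f_0(x)=q$. For $y$ as in (4), $\nabla f_0(x)^T(y-x)=q^Ty<0$, and $x$ is not a VE.

If $n^Tv<0$, then $tv$ is infeasible for $t<0$. For $t>0$ it is interior, by (3) and $v\in X_\infty$. As $q\ne0$, only $t=0$ gives a GNE.

2) By (3), we can choose $\tau>r>0$ such that

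$$\tau v+x\in\operatorname{int}(X)\quad\text{whenever }\|x\|\le r.\tag{6}$$

Then $v$ is a move at every $x\in X$ with $\|x\|\le r$. On the compact set $X\cap\{\|x\|=r\}$, consider the continuous function

$$\kappa(x):=\max\big\{-v^T\nabla f_0(x),\ \min\{\operatorname{dist}(x,\partial X),\|\nabla f_0(x)\|\}\big\}.$$

By (5), the first entry is positive unless $x=rv$ and $\nabla f_0(x)=q$. In that case the second entry is positive. Choose $0<\delta_0<\min\kappa$. At each point of this compact set, either $F(x)^Tv<0$, or $x$ is interior and $F(x)\ne0$. In neither case is $x$ a GNE. ■

## III. WHEN A GNE GUARANTEES A VE

We treat the three conditions from the weakest to the strongest. Under (R3), every $d^{[i]}$ with $d\in X_\infty$ is a move at every point. Summing (1) over these moves gives

$$F(x)^Td\ge0\qquad\text{for every GNE }x\text{ and every }d\in X_\infty.\tag{7}$$

We write $\beta(x):=\sqrt{1+\|x\|^2}$.

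### A. Monotone games

*Theorem 6:* The following are equivalent.

(i) $X$ satisfies (R3).

(ii) Every strictly monotone game on $X$ with a GNE has a VE.

(iii) For every monotone game on $X$, the vectors $p\in\mathbb R^m$ for which the costs $\varphi_i(x)+p_i^Tx_i$ give a GNE but no VE form a Lebesgue null set.

If (R3) fails, there are a strictly convex $C^\infty$ function $f$, an open ball $\Omega$ and $\delta>0$ with the following property. Every game with $\sup_X\|F-\nabla f\|\le\delta$ has a GNE in $\Omega$, no GNE on $\partial\Omega$, and no VE.

*Proof:* Assume (i). Suppose a strictly monotone game has a GNE $x$ and no VE, and take $d$ from Lemma 1. Then $0\ge F(x+d)^Td>F(x)^Td$, contrary to (7). This proves (ii).

For (iii), we use a form of the near-convexity of ranges of monotone maps [10]. Let $\sigma(d):=\sup_{y\in X}F(y)^Td$, and consider the convex set

$$D:=\{p\mid\sigma(d)+p^Td\ge0\ \ \forall d\in X_\infty\}.$$

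If the game with map $F+p$ has a GNE, then $p\in D$ by (7). If it has no VE, Lemma 1 gives a nonzero $d\in X_\infty$ with $\sigma(d)+p^Td\le0$. Then $p-td\notin D$ for all $t>0$. The exceptional vectors therefore lie in $\partial D$, which is a null set.

It remains to prove the last assertion, which refutes both (ii) and (iii). If (R3) fails, Lemma 3 gives a shared normal $n$, a player $i$ and a unit vector $d\in X_\infty$ with

$$q^Td=-n^Td^{[i]}=:-\gamma<0.\tag{8}$$

Choose $k\ne i$ with $n_k\ne0$, and let $v=-n^{[k]}/\|n_k\|$. Take $f_0,r,\delta_0$ from Lemma 5 with $\epsilon=\gamma/4$. Put $\Omega=\{\|x\|<r\}$ and

$$f(x):=f_0(x)+\eta\,(\beta(x)-n^Tx),\qquad 0<3\eta<\min\{\delta_0,\gamma/2\}.$$

This function is strictly convex. If $\delta\le\eta$, every game in question has $\|F-\nabla f_0\|\le3\eta$ on $X$, and so has no GNE on $\partial\Omega$. It has no VE, because

$$F(x)^Td\le-\gamma+\gamma/2+3\eta<0\qquad\forall x\in X.$$

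To find a GNE we rescale the players' costs, as in [3]. Let $W$ multiply block $i$ by $1/(1+\eta)$ and all other blocks by $1/\eta$. Then $W\nabla f(0)=-n$. The Hessian $\nabla^2f(0)=\epsilon(I-vv^T)+\eta I$ is positive definite and block diagonal, so $W\nabla^2f(0)$ is positive definite. We have

$$x^TW\nabla f(x)=-n^Tx+x^TW\nabla^2f(0)x+o(\|x\|^2),$$

and $-n^Tx\ge0$ on $X$. Hence the left side is positive on $X\cap\{\|x\|=\rho\}$ for some $\rho\in(0,r)$. For small enough $\delta$, so is $x^TWF(x)$. Lemma 2 with $\bar x=0$ gives a solution of VI$(X,WF)$ in $\Omega$. Since $W$ multiplies each move by a positive number, this solution is a GNE by (1). ■

### B. Pseudo-monotone games

The next theorem identifies the sets on which a pseudo-monotone game needs no hypothesis on the degree.

*Theorem 7:* The following are equivalent.

(i) $X$ satisfies (R2).

(ii) Every pseudo-monotone game on $X$ satisfying (H) has a nonempty bounded set of VEs.

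(iii) Every common-cost game on $X$ satisfying (H) has a VE.

*Proof:* (i) $\Rightarrow$ (ii). Suppose the set of VEs is empty or unbounded, and take $d$ from Lemma 1. We show that if $x$ is a GNE, so is $z=x+td$ for every $t\ge0$. This contradicts (H), because a ray starting in $\Omega$ meets $\partial\Omega$.

Let $u\in E_i$ with $x+u\in X$, and let $0<s\le1$. Then $z+su\in X$, and $F(x)^T(td+su)\ge0$ by (1) and (7). Pseudo-monotonicity gives

$$F(z+su)^T(td+su)\ge0.$$

Since $F(z+su)^Td\le0$, we get $F(z+su)^Tu\ge0$. Letting $s\downarrow0$,

$$F(z)^Tu\ge0\qquad\text{whenever }u\in E_i\text{ and }x+u\in X.\tag{9}$$

In particular, the numbers $F(z)^Td^{[i]}$ are nonnegative. Their sum is nonpositive, so they all vanish. If $y_i\in S_i(z)$, then $y_i\in S_i(x)$ by (R2), and (9) yields

$$F_i(z)^T(y_i-z_i)=F_i(z)^T(y_i-x_i)\ge0.$$

Thus $z$ is a GNE.

(ii) $\Rightarrow$ (iii) is immediate.

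(iii) $\Rightarrow$ (i). If (R3) fails, Theorem 6 refutes (iii). Suppose (R3) holds and (R2) fails. By Lemma 3, there are a shared normal $n$, a player $k$ and a unit vector $v\in X_\infty\cap E_k$ with $n^Tv<0$. Choose $i\ne k$ with $n_i\ne0$. Part 1 of Lemma 5 gives a common-cost game with exactly one GNE and no VE. ■

### C. Arbitrary games

On a bounded set a VE always exists, and on a product every GNE is a VE. We now show that there are no other sets on which the VE is a refinement for all games.

*Theorem 8:* The following are equivalent.

(i) $X$ satisfies (R1).

(ii) Every game on $X$ with a GNE has a VE.

(iii) Every common-cost game on $X$ with a GNE has a VE.

(iv) Every game on $X$ satisfying (H) has a VE.

*Proof:* We have just noted that (i) implies (ii), and (ii) implies (iii) and (iv). Suppose (R1) fails. If (R2) fails too, Theorem 7 refutes both (iii) and (iv). So assume (R2).

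Since $X$ is unbounded and not a product, Lemma 3 gives a shared normal $n$ and a unit vector $w\in X_\infty\cap E_j$ for some $j$. They satisfy $n^Tw=0$. Choose $i\ne j$ with $n_i\ne0$. Part 1 of Lemma 5, applied to $w$, refutes (iii).

To refute (iv), choose $k\ne i$ with $n_k\ne0$, allowing $k=j$, and let $v=-n^{[k]}/\|n_k\|$. The vectors $q,v,w$ are mutually orthogonal. By (4), fix $y\in X$ and $\alpha>0$ with $q^Ty=-2\alpha$. Choose $\epsilon>0$ with $\epsilon(h_v(y)+\|y\|)<\alpha$.

Write $x=x'+sw$ with $s=w^Tx$. Give every player other than $j$ the cost

$$f(x):=q^Tx+\epsilon h_v(x')+\epsilon\sqrt{1+s^2},$$

and give player $j$ the cost $f(x)-\epsilon s\,(q^Tx/\alpha)^2$. The latter is convex in $x_j$, since $q^Tx$ depends only on $x_i$. As $\nabla h_v(x')$ is orthogonal to $w$, we obtain

$$F(x)=q+\epsilon\nabla h_v(x')+\epsilon a(x)w,\qquad a(x):=\frac{s}{\sqrt{1+s^2}}-\Big(\frac{q^Tx}{\alpha}\Big)^2.$$

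Thus $F(0)=q$, and the origin is a GNE.

Let $x$ be any GNE. Since $w$ is a move, $a(x)\ge0$. Hence $s\ge0$ and $|q^Tx|<\alpha$, and also $a(x)\le1$. The point $y+sw$ lies in $X$. Because $h_v$ is convex and nonnegative,

$$F(x)^T(y+sw-x)=F(x)^T(y-x')\le-\alpha+\epsilon h_v(y)+\epsilon\|y\|<0.$$

So there is no VE.

Finally, take $\tau,r$ as in (6), and let $x$ be a GNE with $\|x\|\le r$. Since $v$ is a move at $x$, Lemma 4 gives $x'=tv$ and $\nabla h_v(x')=0$. From $n^Tx\le0$ and $\|x\|\le r$ we get $0\le t<\tau$, so $tv\in X$. Therefore $-sw$ is a move at $x$. As $q^Tx=0$, condition (1) reads $-\epsilon s^2/\sqrt{1+s^2}\ge0$, and $s=0$.

Now $F(x)=q\ne0$, so $x=tv$ is not interior. This forces $t=0$. The origin is thus an isolated GNE, and (H) holds. ■

## IV. GAMES WITH BOUNDED SETS OF EQUILIBRIA

We turn to **(b)**, where the whole set of GNEs is assumed to be bounded.

### A. The degree of the natural map

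The first result shows that no condition on $F$ that admits constant maps can give the analogue sought in [1].

*Proposition 9:* There is a two-player game with a common linear cost and five linear shared constraints on $\mathbb R^4$ such that:
1) $S$ is nonempty-valued and continuous on all of $\mathbb R^4$;
2) there is exactly one GNE and there is no VE;
3) $\deg(\mathbf F_S^{\rm nat},\Omega,0)=0$ for every bounded open neighbourhood $\Omega$ of the GNE.

*Proof:* Let $x_i=(s_i,t_i)$ and $U_i=\mathbb R^2$. Take the cost $-t_1-t_2$ and $\mathbb C=\{x\mid Ax\le0\}$, where $x=(s_1,t_1,s_2,t_2)$ and

$$A=\begin{pmatrix}-1&1&3&1\\3&1&-1&1\\2&1&2&1\\1&2&1&1\\1&1&1&2\end{pmatrix}.$$

The coefficients of $t_1$ and $t_2$ are positive. So $S_i(x)=\{(s,t)\mid t\le g_i(s,x^{-i})\}$ for a finite, piecewise linear function $g_i$. This proves 1.

The first two constraints imply $t_i\le0$ when the other player plays $0$. Hence the origin is a GNE.

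The vectors $u=(-2,1,0,0)$ and $u'=(0,0,-2,1)$ both decrease the cost, and

$$Au=(3,-5,-3,0,-1)^T,\qquad Au'=(-5,3,-3,-1,0)^T.$$

So $u$ is a move wherever the first constraint is slack, and $u'$ is a move wherever the second is slack. At a GNE, both constraints are therefore active. The rows of $A$ satisfy $a_3+a_4+a_5=2(a_1+a_2)$, so all five are active. Since $A$ has rank $4$, the GNE is the origin.

Because $A(u+u')<0$, the set $\mathbb C$ has nonempty interior and the cost is unbounded below on it. This proves 2, and 3 follows from (2). ■

Condition (R2) restores the statement.

*Corollary 10:* Let $X$ satisfy (R2). If the set of GNEs of a pseudo-monotone game is nonempty and contained in an admissible set $\Omega$, then $\deg(\mathbf F_S^{\rm nat},\Omega,0)=1$.

*Proof:* By Theorem 7 there is a VE $\bar x$, and it lies in $\Omega$. Pseudo-monotonicity gives $F(x)^T(x-\bar x)\ge0$ on $X$. Apply Lemma 2 and (2). ■

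### B. Necessity of (R2)

Some restriction on $X$ is needed for a converse. Consider three players with scalar strategies and the constraints $x_1+x_2\le2x_3$ and $3x_3\le2x_1+x_2$. No player has a nonzero move on the line $\mathbb R(1,1,1)$. Here (R2) fails, but no game at all has a bounded set of GNEs. The hypothesis in case 3 below excludes such polyhedra.

*Theorem 11:* Suppose one of the following holds.
1) $X$ satisfies (R3).
2) $X=\{x\mid c(x)\le0\}$, where $c:\mathbb R^m\to\mathbb R$ is convex and $C^2$, and $\inf_{\partial X}\|\nabla c\|>0$.
3) $X$ is a polyhedron on which at least one strongly monotone game has a bounded set of GNEs.

Then (R2) holds if and only if every pseudo-monotone game on $X$ with a nonempty bounded set of GNEs has a VE. When (R2) fails, there is a common-cost counterexample, and its degree is zero on every admissible set.

*Proof:* Sufficiency follows from Theorem 7, and the statement about the degree from (2). If (R3) holds and (R2) fails, the proof of Theorem 7 gives a common-cost game with one GNE and no VE.

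We may therefore assume that (R3) fails. Take $q,d,\gamma$ as in (8), and note that $\gamma\le\|q\|\le1$. Let $0<\epsilon<\gamma$, and let $Q$ be a convex $C^2$ function on $\mathbb R^m$ that is bounded above on $X$. Both are specified below. Choose a convex $C^\infty$ function $\psi$ with $\psi'=0$ on $(-\infty,\epsilon+Q(0)]$ and $\psi'=1$ on $[\epsilon+Q(0)+1,\infty)$. Define the convex common cost

$$f(x):=q^Tx+\psi\big(\epsilon\beta(x)+Q(x)\big).$$

Since $\nabla f(0)=q$, the origin is a GNE. Since $f(td)\le-(\gamma-\epsilon)t+\text{const}$ for $t\ge0$, there is no VE. At points of large norm where $Q\ge0$,

$$\nabla f(x)=q+\epsilon\,x/\beta(x)+\nabla Q(x).\tag{10}$$

The sum of the first two terms has norm at most $2$. It remains to choose $Q$ and $\epsilon$ so that the set of GNEs is bounded.

*Case 2.* Let $Q=\mu c$, where $\mu\inf_{\partial X}\|\nabla c\|>2\sqrt N$. As there is no VE, every GNE $x$ lies on $\partial X$, where $Q=0$. Choose $j$ with $\|\nabla_jc(x)\|\ge\|\nabla c(x)\|/\sqrt N$. Then $u=-\nabla c(x)^{[j]}/\|\nabla_jc(x)\|$ is a move at $x$. If $\|x\|$ is large, (10) gives

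$$\nabla f(x)^Tu\le2-\mu\|\nabla c(x)\|/\sqrt N<0,$$

which is impossible at a GNE.

*Case 3.* Write $X=\{x\mid s_l(x)\ge0,\ l=1,\dots,J\}$ with $s_l(x)=b_l-a_l^Tx$. For $\mu>0$ to be chosen, put

$$Q(x):=\sum_le^{-\mu s_l(x)},\qquad\omega_l(x):=\mu e^{-\mu s_l(x)},$$

so that $\nabla Q=\sum_l\omega_la_l$. On $X$ we have $0<Q\le J$ and $0<\omega_l\le\mu$. For $B\subseteq\{1,\dots,J\}$, define

$$\begin{aligned}
X_B&:=\{x\in X\mid s_l(x)=0\ \ \forall l\in B\},\\
D_B&:=\{z\in X_\infty\mid a_l^Tz=0\ \ \forall l\in B\},\\
L_B&:=\{z\in\mathbb R^m\mid a_l^Tz^{[j]}=0\ \ \forall l\in B,\ \forall j\}.
\end{aligned}$$

Call $B$ *locked* if every $u\in\bigcup_jE_j$ with $a_l^Tu\le0$ for all $l\in B$ lies in the subspace $L_B$.

*Step 1: if $B$ is locked and $X_B\ne\emptyset$, then $D_B\subseteq L_B$.* Let $G$ be the map of the strongly monotone game in the hypothesis. Fix $\bar x\in X_B$ and $z\in D_B$. For $t\ge0$, the set

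$$T_t:=X\cap(\bar x+tz+L_B)$$

is a nonempty closed convex subset of $X_B$. Since $B$ is locked, every move at a point of $T_t$ lies in $L_B$, and so is a feasible direction of $T_t$. The solution of VI$(T_t,G)$ is therefore a GNE of that game. These solutions stay bounded as $t\to\infty$. Hence $\operatorname{dist}(tz,L_B)$ stays bounded, and $z\in L_B$.

*Step 2: choice of constants.* For each $B$ that is not locked, fix $u_B\in\bigcup_jE_j$ with $a_l^Tu_B\le0$ for all $l\in B$ and $a_l^Tu_B\le-1$ for some $l\in B$. Choose $\Lambda>1$ larger than all the numbers $(2+\sum_l\|a_l\|)\|u_B\|$.

If $X_B=\emptyset$, the linear program $\min_X\sum_{l\in B}s_l$ attains a positive value. So we can choose $\mu\ge\Lambda^{J+1}$ large enough that, for every $B$ and every $x\in X$,

$$s_l(x)\le(\log\mu)/\mu\ \ \forall l\in B\quad\implies\quad X_B\ne\emptyset.\tag{11}$$

Finally, choose $\epsilon\in(0,\gamma)$ so that $-\epsilon$ differs from each of the finitely many numbers

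$$\min\{q^Tz\mid z\in D_B,\ \|z\|=1\},\qquad D_B\ne\{0\}.\tag{12}$$

*Step 3: a distant GNE determines a locked set.* Let $x$ be a GNE at which (10) holds. One of the $J+1$ disjoint intervals $(\Lambda^k,\Lambda^{k+1})$, $0\le k\le J$, contains none of the numbers $\omega_l(x)$. For this $k$, let

$$B:=\{l\mid\omega_l(x)\ge\Lambda^{k+1}\}.$$

Active constraints have $\omega_l(x)=\mu$, so they belong to $B$. For $l\in B$ we have $\omega_l(x)\ge1$, that is, $s_l(x)\le(\log\mu)/\mu$. Thus $X_B\ne\emptyset$ by (11).

If $B$ were not locked, $u_B$ would be a move at $x$ with

$$\nabla f(x)^Tu_B\le\Big(2+\Lambda^k\sum_l\|a_l\|\Big)\|u_B\|-\Lambda^{k+1}<0.$$

So $B$ is locked. For $z\in L_B$, both $z^{[j]}$ and $-z^{[j]}$ are moves at $x$ for every $j$, whence $\nabla f(x)^Tz=0$. By Step 1,

$$\nabla f(x)^Tz=0\qquad\forall z\in D_B.\tag{13}$$

*Step 4: the GNEs are bounded.* Suppose $x^\nu$ are GNEs with $\|x^\nu\|\to\infty$. Pass to a subsequence along which Step 3 gives the same set $B$, and along which $x^\nu/\|x^\nu\|\to\bar z$ and $\omega_l(x^\nu)\to\bar\omega_l\ge0$.

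The slacks indexed by $B$ are bounded, so $\bar z\in D_B$. If $a_l^T\bar z<0$, then $s_l(x^\nu)\to\infty$ and $\bar\omega_l=0$. Taking limits in (10) and (13),

$$q^Tz+\epsilon\,\bar z^Tz+\sum_l\bar\omega_l\,a_l^Tz=0\qquad\forall z\in D_B.$$

For $z=\bar z$ the sum vanishes, so $q^T\bar z=-\epsilon$. For any unit vector $z\in D_B$ the sum is nonpositive, so $q^Tz\ge-\epsilon$. The minimum in (12) thus equals $-\epsilon$, contrary to the choice of $\epsilon$. ■

## V. CONCLUSIONS AND FUTURE WORK

For closed convex feasible sets with nonempty interior, we have determined where the hypotheses of [1, Theorem 10] can be removed. For arbitrary games this is possible only on bounded sets and products. For pseudo-monotone games, (H) suffices exactly under (R2). For strictly monotone games, a single GNE suffices exactly under (R3). The degree theorem for pseudo-monotone variational inequalities does not carry over to the GNE even for linear data, but it does under (R2).

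Two cases remain open. Theorem 11 does not decide question **(b)** on sets outside its three classes. Our constructions also use an interior point, so they do not cover shared equality constraints.
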